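# Determining the limit of automatically designed algorithms for solving imperfect-information games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imperfect-information game; Nash equilibrium; Meta-learning; Smoothed analysis; Query complexity

## Abstract

Algorithms for imperfect-information games are increasingly designed automatically, by optimizing their performance on a distribution of games. This work asks how good the best algorithm for a distribution can be. We study large games made of a mean game and a Gaussian fluctuation of size $\sigma$. For every symmetric mean game, on arbitrary convex strategy sets, we construct a tailored algorithm with exploitability $O(\sigma\log^4T/T^3)$ after $T$ tree traversals. The constant depends on neither the tree nor the mean payoffs, and the worst-case rate is only $1/T$. The proof rests on a dimension-free rigidity inequality for Lipschitz maps of Gaussian space. For games with a fixed betting tree and many private hands, we show that every algorithm has exploitability $\Omega(T^{-3})$ around every bounded mean game, however it was trained. We also give one untrained algorithm that attains $O(T^{-3})$ on all of these distributions. In this class, automatic design can improve the constant but not the exponent.

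## 1. Introduction

Games with hidden information are a standard test of strategic reasoning in artificial intelligence. Large two-player zero-sum games of this kind are solved by traversing the game tree repeatedly and updating the strategies after each traversal. Counterfactual regret minimization (CFR) [2] and its variants [3–5] all have this form, and they differ mainly in the update rule.

Li et al. [1] proposed to let a machine find the rule. Their AutoCFR framework searches for the program with the lowest exploitability after a fixed number of iterations on a set of training games. They appeal to the No Free Lunch principle to argue that a solver should be tailored to a distribution of games. Their search finds strong algorithms, but it cannot tell how far these are from the best possible. Two questions remain. What convergence rate does the best algorithm for a distribution achieve? How much of that rate is due to training?

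We answer both questions for distributions obtained by adding a Gaussian fluctuation to a mean game. The mean game carries arbitrary structure that a designer may learn. The fluctuation is what distinguishes the test game from the training games. Table 1 compares our results with earlier ones.

**Table 1.** Exploitability after $T$ traversals in games of dimension $m$.

| Setting | Rate |
|---|---|
| Worst case, Euclidean normalization [6,7] | $\Theta(T^{-1})$ |
| Worst case, matrix games with bounded entries [8,9] | $\tilde\Theta(T^{-3/2})$ |
| Gaussian-perturbed matrix games [10] | linear convergence on the time scale $\mathrm{poly}(m,1/\sigma)$ |
| Any convex sets, any symmetric mean (Theorem 1) | $\tilde O(\sigma T^{-3})$ |
| Many hands, every bounded mean (Theorems 2 and 3) | $\Theta(T^{-3})$ |

The contributions are the following.

- We construct a tailored solver that converges at rate $\tilde O(\sigma T^{-3})$ around every symmetric mean game, with no assumption on the shape of the tree or the conditioning of the payoffs.
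- We prove that no solver beats $T^{-3}$ around any bounded game with many hands. This covers every program that AutoCFR can express and every learned update rule.
- We give an untrained solver that matches this lower bound up to a constant and keeps the rate $O(1/T)$ on all games.

## 2. Preliminary

This section defines the games, the solvers and the distributions that we study.

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, and put $\langle a,b\rangle_m=a^\top b/m$ and $\|a\|_m=|a|/\sqrt m$. Player $p\in\{1,2\}$ chooses a **strategy** $w_p$ in a compact convex set $X_p\subset\mathbb R^m$. In an extensive-form game with perfect recall, $X_p$ is the sequence-form polytope. Player 1 receives $\langle w_1,Aw_2\rangle_m$ from player 2. We assume that, for some $r_0>0$,

$$r_0\le\|x\|_m\le1\qquad\text{for all }x\in X_1\cup X_2.$$

In sequence form one can arrange $r_0=1/\sqrt2$ by rescaling, with a separate scale for the constant coordinate of the empty sequence.

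Let $K=X_1\times X_2$, and let $\mathcal N(w)$ be the normal cone of $K$ at $w$. Define

$$Sw=(Aw_2,\,-A^\top w_1),\qquad \Gamma(w)=\max_{w'\in K}\langle w',Sw\rangle_m .$$

The **gap** $\Gamma(w)$ is twice the exploitability of $w$. The operator $S$ is skew, and $w$ is a **Nash equilibrium** exactly when $Sw\in\mathcal N(w)$.

### 2.2. Solvers

A **traversal** at $w\in\mathbb R^{2m}$ returns $Sw$. A **solver** makes $T$ adaptive traversals and returns a point of $K$. It may use randomness and unlimited computation. Counterfactual regrets are functions of $Sw$ and the current strategies, so every CFR-type algorithm is a solver that uses one or two traversals per iteration.

### 2.3. Distributions of games

The test game is

$$A=\bar A+\sigma W,$$

where $\sigma>0$, the **mean game** $\bar A$ is fixed, and $W$ has independent $N(0,1/m)$ entries. We write $\bar S$ for the operator of $\bar A$. The fluctuation changes every expected payoff by at most $(2+o(1))\sigma$. A solver may depend arbitrarily on $\bar A$ and $\sigma$, which accounts for any amount of training on independent samples.

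Every such $A$ is the matrix of an extensive-form game with the original information sets. Indeed, chance can secretly select a pair of sequences and lead each player along their own. We consider two classes.

- The mean game is **symmetric** if $X_1=X_2$ and $\bar A^\top=-\bar A$. Any game becomes symmetric when the seats are assigned by a fair coin.
- A **many-hand game** has $X_p=P_p^{\,n}$ and $m=nk$. Here $n$ is the number of private hands, and $P_p\subset[0,1]^k$ is the strategy polytope of one hand. We assume that $P_p$ is not a point and that $0\notin P_p$. The absolute row and column sums of $\bar A$ are at most 1.

For a fixed betting tree, the last condition holds after a constant rescaling whenever payoffs are bounded and each player's hand is uniformly distributed. The two hands may be arbitrarily correlated.

## 3. Design solvers for a distribution of games

We first describe a solver that is tailored to the distribution, and then one that needs no training.

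### 3.1. The tailored solver

Let the mean game be symmetric, and rescale payoffs so that $\sigma=1$. For $\beta>0$ and $\xi\in\mathbb R^{2m}$, let $J(\xi)$ be the unique $w\in K$ with

$$\xi+\bar Sw-\beta w\in\mathcal N(w).\tag{1}$$

This is the equilibrium of the mean game with a linear bonus $\xi$ and a quadratic regularizer.

Put $\lambda=T^{-3}$ and $\gamma=12\ln T/T$. Training consists of three steps.

1. Choose $b\in[0,1/r_0]$ and $r\in[r_0,1]$ such that, with $\beta=b+\lambda$ and $\xi\sim N(0,r^2I)$,
$$\mathbb E\|J_1(\xi)\|_m^2=r^2,\qquad \mathbb E\langle J_1(\xi),\xi_1\rangle_m=br^2.$$
2. For two copies $\xi,\xi'$ with correlation $\rho$, let $\varphi(\rho)=r^{-2}\,\mathbb E\langle J_1(\xi),J_1(\xi')\rangle_m$. Define
$$\kappa(s)=1-\frac{1-\varphi(1-s)}{s},\qquad \theta=\inf\{s\in(0,1]:\kappa(s)\ge\gamma\},\qquad \alpha=\sqrt{\frac{1-\theta}{\varphi(1-\theta)}}.$$
3. Define the update rule $f(z)=\mathbb E_\zeta J(z+r\sqrt\theta\,\zeta)$, where $\zeta\sim N(0,I)$.

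On the test game, start from $w^{-1}=0$ and $w^0=(a,a)$, where $a$ is any fixed vector with $\|a\|_m^2=r^2\varphi(1-\theta)$. Iterate

$$z^{t+1}=\alpha\big((S-\bar S)w^t+\alpha b\,w^{t-1}\big),\qquad w^{t+1}=f(z^{t+1}),\tag{2}$$

and return $w^T$. Lemma 3 shows that the parameters exist for $T\ge T_0(r_0)$. For smaller $T$, return an equilibrium of the mean game.

Iteration (2) is a form of approximate message passing [11]. The essential design choice is the small amount of smoothing in $f$, which rounds the corners of $J$.

### 3.2. The untrained solver

This solver needs only a scale $\Lambda$. Put $\tau=1/(2\Lambda)$, and let $\Pi$ denote Euclidean projection. For a bonus $h\in\mathbb R^{2m}$, define the primal–dual step [12] $\mathrm{Step}_h(x,y)=(x^+,y^+)$ by

$$x^+=\Pi_{X_1}\big(x+\tau(Ay+h_1)\big),\qquad y^+=\Pi_{X_2}\big(y+\tau(-A^\top(2x^+-x)+h_2)\big).$$

The arguments of the projections minus their results, divided by $\tau$, form a vector $\nu\in\mathcal N(x^+,y^+)$. In a many-hand game the projections act on each hand separately.

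The routine $\mathrm{Solve}(w^0,h,N)$ runs the anchored iteration [13]

$$q^t=\mathrm{Step}_h(w^t),\qquad w^{t+1}=\frac{w^0+(t+1)q^t}{t+2},\qquad 0\le t<N.$$

It returns $q=q^{N-1}$ and the residual $e=Sq+h-\nu$, where $\nu$ comes from the last step. It uses $2N+1$ traversals.

> **Algorithm 1: The untrained solver.**
>
> 1. Choose any $\hat w\in K$. If $T<12$, return it. Otherwise let $L=\lfloor\log_2(T/12)\rfloor$.
> 2. For $l=0,\dots,L$, replace $\hat w$ by the point returned by $\mathrm{Solve}(\hat w,0,2^l)$.
> 3. Let $h_0=0$. For $j=0,\dots,L$, compute $(q_j,e_j)=\mathrm{Solve}(\hat w,h_j,2^{L-j})$ and put $h_{j+1}=16e_j$.
> 4. Return $\bar w=\sum_j16^{-j}q_j\big/\sum_j16^{-j}$.

The algorithm uses at most $12\cdot2^L\le T$ traversals. In the final mixture, each run of step 3 cancels the residual of the previous one.

## 4. Results and analysis

### 4.1. Convergence of the tailored solver

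**Theorem 1.** *Let the mean game be symmetric. For every $T\ge2$ and $m\ge m_0(T,r_0)$, with probability at least $1-1/m$ the tailored solver returns a profile with*

$$\Gamma\le C(r_0)\,\frac{\sigma(\ln T)^4}{T^3}.$$

Neither $C$ nor $m_0$ depends on $\bar A$ or otherwise on the strategy sets.

The smoothing level $\theta$ is chosen so that (2) contracts at rate $\gamma$, and it costs a gap of order $\gamma\theta$. The main task is to show that $\theta$ is at most about $\gamma^2$. This follows from a rigidity inequality. If a 1-Lipschitz map from Gaussian space to a space of the same dimension shrinks typical distances by a constant factor, then it shrinks distances at scale $d$ by a fraction of at least about $d$. Appendix B gives the proof.

### 4.2. The limit of algorithm design

**Theorem 2.** *Fix $P_1,P_2$ and $\sigma$. There are $c,C>0$ with the following property. For every $T\ge1$, every many-hand mean game with $m\ge CT^{11}$, and every solver that makes $T$ traversals, the output satisfies*

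$$\Gamma\ge c\,T^{-3}$$

*with probability at least $1-1/m$.*

The bound holds around each individual mean game, including those that are easy to solve. Taking $\bar A=0$ and $P_1=P_2$ shows that Theorem 1 is optimal up to the logarithmic factor.

The proof is in Appendix C. It uses a Gaussian model of the traversals, built in Appendix A. In that model, $T$ traversals cannot locate the equilibrium to within distance $c/T$, and the gap grows at least as the cube of the distance.

### 4.3. Convergence without training

**Theorem 3.** *(a) On every game with $\|A\|_{\rm op}\le\Lambda$, Algorithm 1 returns a profile with $\Gamma\le C_0\Lambda/T$, where $C_0$ is an absolute constant.*

*(b) Fix $P_1,P_2$ and $\sigma$, and let $\Lambda=1+3\sigma$. There is $C>0$ such that, for every $T\ge1$ and every many-hand mean game with $m\ge CT^{11}$, Algorithm 1 returns a profile with*

$$\Gamma\le C\,T^{-3}$$

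*with probability at least $1-1/m$.*

The restarts reach distance $O(1/T)$ and residual $O(1/T^2)$. The final mixture makes the gap of the order of their product. Appendix D gives the details.

Theorems 2 and 3 show that the optimal rate on each many-hand distribution is $\Theta(T^{-3})$, and that one algorithm attains it on all of them.

### 4.4. Scope of the results

As in [1], cost is counted in iterations. Evaluating $f$ requires solving regularized mean games, and Theorem 1 does not charge for this. Its proof gives $m_0=T^{O(T)}$, so it is informative for large games on which the fluctuation has a non-negligible effect.

Algorithm 1 has inexpensive updates, but our constants in Theorems 2 and 3 deteriorate exponentially in $1/\sigma^2$. The constant factor that training can gain may therefore be large.

The fluctuation is dense. It is small in its effect on expected payoffs, although individual terminal payoffs may change much more. Finally, the lower bound covers the AutoCFR language, whereas our two solvers use operations outside it.

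## 5. Related work

### 5.1. Automatic design of game solvers

AutoCFR [1] evolves symbolic update rules. Other approaches learn neural regret minimizers [14] or evolve code with language models [15]. To our knowledge, this literature has not determined the optimal rate for a distribution. Among hand-designed methods, scale-invariant regret matching attains $O(1/T)$ in matrix games [16]. The rule NewPCFR+ found in [1] squares the positive part of the regret. Like our $f$, it rounds a corner, but we make no claim about its rate.

### 5.2. Complexity of equilibrium computation

Worst-case rates are established in [6–9]. In the smoothed framework of Spielman and Teng [17], the closest work is that of Anagnostides and Sandholm [10]. They show that $\mathrm{poly}(m,1/\sigma)\log(1/\epsilon)$ iterations suffice for matrix games. Our results concern the complementary regime in which the game is much larger than the iteration budget. Domingo-Enrich et al. [18] derive average-case optimal methods for unconstrained bilinear games.

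Restarts under growth conditions are studied in [19,20], and restarted anchored primal–dual steps in [13]. Feeding back a magnified residual is the idea behind iterative refinement [21]. Algorithm 1 combines the corrections convexly, which keeps the output feasible.

### 5.3. Gaussian methods

Our analysis uses the conditioning technique of Bolthausen [22] and of Bayati and Montanari [11]. The recursion in Lemma 7 follows the approach of Celentano, Montanari and Wu [23] to lower bounds in statistical estimation. Hilbert space descriptions of state evolution appear in [24]. The comparisons in Lemmas 4 and 8 are modeled on Gordon's inequality [25], and Lemma 8 uses the rotation argument of Kindler and O'Donnell [26].

Lemma 2 is a relative of geometric rigidity estimates [27], and it uses the classical index permutation from Liouville's theorem. Unlike those estimates, it allows folds and does not depend on the dimension.

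## 6. Conclusion and future work

We studied the best solver that automatic design could find for a mean game with Gaussian fluctuations. A tailored solver reaches the cubic rate, up to logarithms, around every symmetric game. In many-hand games this rate cannot be improved, and it can be reached without training.

Three questions remain open. The first is whether symmetry and the logarithmic factor can be removed from Theorem 1. The second is what happens when the fluctuation preserves the sparsity of a deep tree. The third is whether a rule that is local to each information set can attain the cubic rate.

## Appendix A. A Gaussian model of the traversals

Throughout the appendices we divide payoffs by $\sigma$, so that $\sigma=1$. We write $\bar p=3-p$ and use the following notation.

- $\Omega$ is the product space of independent standard Gaussian vectors $g_{p,l}\in\mathbb R^m$, for $p\in\{1,2\}$ and $l\ge1$. The vectors with $l\le t$ generate $\mathcal F_t$.
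- $H=L^2(\Omega;\mathbb R^m)$ has inner product $\langle a,b\rangle=\mathbb E\langle a,b\rangle_m$ and norm $\|\cdot\|$. The subspace $G_p$ is the closed span of the orthonormal family $(g_{p,l})_l$.
- A **model** is a pair of linear isometries $U_p:H\to G_p$. On $H^2$ put
$$Uw=(U_1w_2,U_2w_1),\qquad U^*w=(U_2^*w_2,U_1^*w_1),\qquad \mathbf S=\bar S+U-U^*.$$
- $\mathbf K$ is the set of $K$-valued elements of $H^2$. Its projections and normal cones are the pointwise ones. The gap in the model is $\mathbf\Gamma(w)=\sup_{w'\in\mathbf K}\langle w',\mathbf Sw\rangle=\mathbb E\max_{w'\in K}\langle w',\mathbf Sw\rangle_m$.
- A model is **$T$-causal** if $U_p^*g_{p,l}$ is $\mathcal F_{l-1}$-measurable for all $l\le T$.

Orthogonal elements of $G_p$ are independent and centered. This gives a fact that we use repeatedly.

**(P)** If $w$ is a function of $\xi\in G_1\times G_2$, then the projection of $w_p$ onto $G_p$ is a multiple of $\xi_p$.

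**Lemma 1.** *Let $m$ exceed an absolute constant. Consider a deterministic solver with $T\le m$ queries, each satisfying $\|w^t\|_m\le2$. Let $E$ be a set of transcripts with probability at least $1/m$. Then there are a $T$-causal model and random queries $w^t$ and answers $s^t$ on $\Omega$ that almost surely form a transcript in $E$. Moreover, $w^t$ is $\mathcal F_{t-1}$-measurable and*

$$\|s^t-\mathbf Sw^t\|\le\delta:=CT^2\sqrt{\ln m/m},$$

*where $C$ is an absolute constant.*

**Proof.** Put $W_1=W$ and $W_2=-W^\top$. Gram–Schmidt gives vectors $v_{p,1},\dots,v_{p,T}$, orthonormal for $\langle\cdot,\cdot\rangle_m$, whose first $t$ span a space containing $w^t_p$. When a query adds no new direction, we choose one measurably. Let $Q_{p,t}$ project onto this span.

Reveal $W_1v_{2,1},W_2v_{1,1},W_1v_{2,2},\dots$ in this order. Since $W_p^\top=-W_{\bar p}$, each new vector is already determined along the directions to which $W_{\bar p}$ has been applied. On their orthogonal complement it is a fresh standard Gaussian. Hence the transcript can be generated from independent standard Gaussian vectors $\hat g_{p,t}$ by

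$$W_pv_{\bar p,t}=\hat g_{p,t}-\sum_{l<t}\langle\hat g_{\bar p,l},v_{\bar p,t}\rangle_m\,v_{p,l}-\varepsilon_{p,t},\tag{A.1}$$

where $\varepsilon_{1,t}=Q_{1,t-1}\hat g_{1,t}$ and $\varepsilon_{2,t}=Q_{2,t}\hat g_{2,t}+\langle\hat g_{1,t},v_{1,t}\rangle_mv_{2,t}$.

Intersect $E$ with the event that all $\|\hat g_{p,l}\|_m\le2$. The result has probability at least $1/m-2Te^{-m/2}\ge1/(2m)$. On it, the at most $4T^2$ numbers $\langle\hat g_{p,l},v_{p,t}\rangle_m$ and $\langle w_p^t,v_{p,l}\rangle_m$ lie in $[-2,2]$. Divide their ranges into intervals of length $1/m$. Some resulting cell $E'$ satisfies $\ln(1/\Pr E')\le CT^2\ln m$.

We use the triangular form of Talagrand's inequality [28,29]. If a law has relative entropy $D$ with respect to the standard Gaussian, then it is the law of $\Psi(g)$ for a map with $\mathbb E|\Psi(g)-g|^2\le2D$ whose $i$th coordinate depends only on the first $i$ inputs. Apply this to the law of $\hat g$ given $E'$, with coordinates ordered by time, and put $\hat g=\Psi(g)$. Then

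$$\sum_{p,\;l\le T}\|\hat g_{p,l}-g_{p,l}\|^2\le\eta^2:=CT^2\ln m/m.$$

The vectors $v_{p,t}$ and $w^t$ are now $\mathcal F_{t-1}$-measurable, and for each $p$ the $v_{p,t}$ are orthonormal in $H$.

Define $U_pv_{\bar p,t}=g_{p,t}$, and extend $U_p$ isometrically using the $g_{p,l}$ with $l>T$. This model is $T$-causal, and

$$(U_p-U_{\bar p}^*)v_{\bar p,t}=g_{p,t}-\sum_{l<t}\langle g_{\bar p,l},v_{\bar p,t}\rangle\,v_{p,l}.$$

Each coefficient differs from its counterpart in (A.1) by at most $1/m+\|\hat g_{\bar p,l}-g_{\bar p,l}\|$. Also $\|Q_{p,t}g_{p,t}\|^2=t/m$, so $\|\varepsilon_{p,t}\|\le C\eta$. The two expressions therefore differ by at most $C\eta$ in $H$.

Finally, the coefficient vector of $w_p^t$ has norm at most 2, and each entry is constant up to $1/m$. Summing over the basis gives an error of at most $C\sqrt T\eta+CT(1+\eta)/m\le\delta$. □

## Appendix B. Proof of Theorem 1

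In this appendix constants depend only on $r_0$. Let $F:\mathbb R^q\to\mathbb R^q$ be 1-Lipschitz, and let $g,g'$ be standard Gaussian vectors with correlation $1-\theta$. Define

$$\operatorname{def}_F(\theta)=1-\frac{\mathbb E|F(g)-F(g')|^2}{\mathbb E|g-g'|^2}.$$

**Lemma 2 (Gaussian rigidity).** *For all $\theta\in(0,1]$ and $u\ge1$,*

$$\sqrt\theta\,\operatorname{def}_F(1)\le12\big(u\operatorname{def}_F(\theta)+e^{-u^2/2}\big).$$

**Proof.** The case $\theta=1$ is trivial, so let $\rho=\sqrt{1-\theta}>0$. Let $D=\nabla F$, which has operator norm at most 1. Let $qa_j$ be the squared $L^2$ Frobenius norm of its Hermite component of degree $j$. Then $\sum_ja_j\le1$, and the component of $F$ of degree $j+1$ has squared norm $qa_j/(j+1)$. Hence

$$\operatorname{def}_F(\theta)=1-\sum_j\frac{a_j}{j+1}\sum_{i=0}^j\rho^{2i},\qquad \operatorname{def}_F(1)\le1-a_0.$$

Write $D^s(g)=\mathbb E_\zeta D(sg+\sqrt{1-s^2}\,\zeta)$, and put

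$$\epsilon=1-\mathbb E\|D^\rho\|_F^2/q=1-\sum_ja_j\rho^{2j}.$$

By convexity, $\frac1{j+1}\sum_{i\le j}\rho^{2i}\le(1+\rho^{2j})/2$. Therefore $\epsilon\le2\operatorname{def}_F(\theta)$.

*Second derivatives.* For $0<s<1$ define the tensor

$$Y^s_{cab}(g)=\mathbb E_\zeta\big[D_{ca}(sg+\sqrt{1-s^2}\,\zeta)\,\zeta_b\big]=\frac{\sqrt{1-s^2}}{s}\,\partial_bD^s_{ca}(g).$$

It is symmetric in $a,b$, because $D^s$ is a Jacobian. Call a tensor *flat* if contracting any one index with a unit vector leaves a matrix of Frobenius norm at most 1. Bessel's inequality gives this bound for the indices $c$ and $a$ of $Y^s$, and symmetry gives it for $b$. So $Y^s(g)$ is flat. Flatness is preserved by permuting the indices and by orthogonal transformations of any index.

*Testing against a flat tensor.* Fix $g$ and a flat tensor $M$. Take a polar decomposition $D^\rho(g)=O|D^\rho(g)|$ with $O$ orthogonal. Put

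$$Q(\zeta)=I-\operatorname{sym}\big(O^\top D(\rho g+\sqrt\theta\,\zeta)\big).$$

Then $0\preceq Q\preceq2I$. The singular values of $D^\rho(g)$ lie in $[0,1]$, so $\mathbb E_\zeta\operatorname{tr}Q\le q-\|D^\rho(g)\|_F^2$.

Let $\tilde Y$ be $Y^\rho(g)$ with $O^\top$ applied to its first index. Put $Z_{cab}=\mathbb E_\zeta[Q_{ca}\zeta_b]=-(\tilde Y_{cab}+\tilde Y_{acb})/2$. Since $\tilde Y$ is symmetric in its last two indices,

$$\tilde Y_{cab}=Z_{abc}-Z_{cab}-Z_{cba}.$$

Thus the entrywise product $Y^\rho(g)\cdot M$ is a sum of three terms $Z\cdot M'$, each with $M'$ flat.

Each such term equals $\mathbb E_\zeta\operatorname{tr}(QV)$, where $V=\sum_b\zeta_bV_b$ and $V_b=\operatorname{sym}(M'_{\cdot\cdot b})$. Flatness gives $\sum_bV_b^2\preceq I$. The matrix Gaussian series bound [30] states that $\mathbb E\operatorname{tr}e^{uV}\le\operatorname{tr}\exp(\frac{u^2}{2}\sum_bV_b^2)$, which is at most $qe^{u^2/2}$. Also

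$$\operatorname{tr}(QV)\le u\operatorname{tr}Q+2\operatorname{tr}(V-uI)_+\le u\operatorname{tr}Q+2\operatorname{tr}e^{u(V-uI)}.$$

It follows that

$$Y^\rho(g)\cdot M\le3\big(u(q-\|D^\rho(g)\|_F^2)+2qe^{-u^2/2}\big).$$

*Summing over scales.* Take $M=Y^s(g)$ and average over $g$. The Hermite expansion gives

$$\sqrt\theta\sqrt{1-s^2}\sum_{j\ge1}ja_j(\rho s)^{j-1}\le3(u\epsilon+2e^{-u^2/2}).$$

Divide by $\sqrt{1-s^2}$ and integrate over $s\in(0,1)$ to obtain

$$\sqrt\theta\sum_{j\ge1}a_j\rho^{j-1}\le\tfrac{3\pi}2(u\epsilon+2e^{-u^2/2}).$$

The lemma follows from $1-a_0=\epsilon+\sum_{j\ge1}a_j\rho^{2j}$ and $2+3\pi<12$. □

**Lemma 3.** *For $T\ge T_0(r_0)$, the parameters of Section 3.1 exist and satisfy*

$$\theta\le C\gamma^2\ln T,\qquad \varphi'(1-\theta)\le1-\gamma,\qquad 0\le1-\alpha\le2\gamma\theta.$$

**Proof.** The normal cone is monotone and $\bar S$ is skew. So for any two inputs, (1) gives

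$$\beta\|\Delta J\|_m^2\le\langle\Delta J,\Delta\xi\rangle_m.\tag{B.1}$$

By symmetry of the mean game, $J$ commutes with exchanging the players.

Consider the continuous map $(b,r)\mapsto(\langle J_1(\xi),\xi_1\rangle/r^2,\ \|J_1(\xi)\|)$. Its first coordinate is nonnegative by (B.1) and symmetry, and it is at most $1/r_0$ by Cauchy–Schwarz. So the map sends $[0,1/r_0]\times[r_0,1]$ into itself, and Brouwer's theorem gives $b$ and $r$.

By the Hermite expansion, $\varphi$ is a power series with nonnegative coefficients. We have $\varphi(1)=1$, and $\varphi(0)\ge r_0^2$ because $\mathbb EJ_1\in X_1$. Thus $\kappa$ is continuous and nondecreasing, with $\kappa(1)\ge r_0^2$. Take $T$ large enough that $\gamma\le r_0^2/2$. Then $\theta$ is well defined and $\varphi(1-\theta)=1-\theta+\gamma\theta$. Convexity gives $\varphi'(1-\theta)\le1-\gamma$, by a limit if $\theta=0$.

If $\theta=0$, we are done. Otherwise $\kappa(\theta)=\gamma$. By (B.1), the map $F(g)=g-(2\beta/r)J(rg)$ is 1-Lipschitz on $\mathbb R^{2m}$. At correlation $1-s$, fact (P) and the definitions give

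$$\|\Delta\xi_p\|^2=2r^2s,\qquad\langle\Delta J_p,\Delta\xi_p\rangle=2r^2sb,\qquad\|\Delta J_p\|^2=2r^2s(1-\kappa(s)).$$

Therefore $\operatorname{def}_F(s)=4\beta(\beta\kappa(s)-\lambda)$. This is nonnegative at $s=\theta$, so $\lambda\le\beta\gamma\le\beta r_0^2/2$. Hence

$$\operatorname{def}_F(1)\ge2\beta^2r_0^2,\qquad\operatorname{def}_F(\theta)\le4\beta^2\gamma.$$

Apply Lemma 2 with $u$ defined by $e^{-u^2/2}=\lambda^2\gamma\le\beta^2\gamma$. It gives $\sqrt\theta\le30u\gamma/r_0^2$, where $u^2\le14\ln T$. For large $T$ we then have $\theta\le1/2$, and so $1-\alpha\le1-\alpha^2\le2\gamma\theta$. □

**Proof of Theorem 1.** For $T<T_0$, an equilibrium of the mean game has gap at most $2\|W\|_{\rm op}$. This is at most 6 with probability at least $1-e^{-m/2}$. Now let $T\ge T_0$. For the analysis, append a traversal at $w^T$, which defines $z^{T+1}$.

*A bound on the gap.* For any $z$, put $w_\zeta=J(z+r\sqrt\theta\zeta)$ and $w=f(z)$. Let $\nu_\zeta\in\mathcal N(w_\zeta)$ be the vector in (1). Its mean is $\bar\nu=z+\bar Sw-\beta w$. For every $w'\in K$,

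$$\langle w'-w,\bar\nu\rangle_m\le\mathbb E_\zeta\langle w_\zeta-w,\nu_\zeta-\bar\nu\rangle_m=\mathbb E_\zeta\big[\langle w_\zeta-w,r\sqrt\theta\zeta\rangle_m-\beta\|w_\zeta-w\|_m^2\big]=:\psi(z).$$

Using $\langle w,Sw\rangle_m=0$ and (2), we get

$$\Gamma(w^T)\le\psi(z^T)+C\big\|z^{T+1}/\alpha-z^T+\beta w^T-\alpha bw^{T-1}\big\|_m.\tag{B.2}$$

*The run in a model.* Run (2) with $\mathbf S$ in place of $S$. We claim that for all $t\ge0$,

$$U^*w^t=\alpha bw^{t-1},\qquad z^{t+1}=\alpha Uw^t,\qquad\|w_p^t\|^2=r^2\varphi(1-\theta).$$

The first identity implies the second. All three hold at $t=0$, because $w^0$ is deterministic. If they hold at $t-1$, then $z^t\in G_1\times G_2$ and $\|z_p^t\|^2=r^2(1-\theta)$. This gives the norm of $w_p^t$. By (P), the projection of $w^t_p$ onto $G_p$ is $bz_p^t$. Thus $U^*w^t=bU^*z^t=\alpha bw^{t-1}$, which proves the claim.

Let $\rho_t$ be the cosine of the angle between $w_p^t$ and $w_p^{t-1}$. By symmetry it is the same for both players, and it equals the correlation of $z^{t+1}$ and $z^t$. So $\rho_{t+1}=\varphi((1-\theta)\rho_t)/\varphi(1-\theta)$. Since $1-\rho^j\le j(1-\rho)$ on $[-1,1]$,

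$$1-\rho_{t+1}\le\alpha^2\varphi'(1-\theta)(1-\rho_t)\le(1-\gamma)(1-\rho_t).$$

Hence $1-\rho_T\le2T^{-6}$. Moreover, $\mathbb E\psi(z^T)=2r^2\theta(\beta\gamma-\lambda)\le C\gamma\theta$. In the model, the right side of (B.2) therefore has expectation at most

$$C\big(\gamma\theta+\lambda+\sqrt{1-\rho_T}\big)\le C_1(\ln T)^4/T^3.$$

*The actual run.* Suppose that $\Gamma(w^T)>2C_1(\ln T)^4/T^3$ with probability at least $1/m$. Apply Lemma 1 to this event and the $T+1$ traversals. The functions $f$ and $\psi$ are $(C/\lambda)$-Lipschitz, and $\|U-U^*\|\le2$. By induction, the resulting run stays within $(C/\lambda)^{T+1}\delta$ of the exact run in the same model. By (B.2), its expected gap is at most $C_1(\ln T)^4/T^3+(C/\lambda)^{T+2}\delta$. This is a contradiction for $m\ge m_0(T,r_0)$. □

## Appendix C. Proof of Theorem 2

From now on the mean game is a many-hand game, and constants depend only on $P_1$, $P_2$ and the original $\sigma$. We write $w[i]\in\mathbb R^k$ for the block of a hand $i$. The row and column bounds imply that $\|\bar S\|_{\rm op}\le C$, and that $|(\bar Sw)[i]|\le C$ for $w\in K$.

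A continuous monotone variational inequality on a nonempty closed bounded convex subset of a Hilbert space has a solution [31]. So for every $h\in H^2$ there is $w\in\mathbf K$ with $\mathbf Sw+h\in\mathcal N(w)$.

**Lemma 4.** *Every model has an equilibrium $w^*$ with $U^*w^*=Bw^*$, where $Bw=(b_1w_1,b_2w_2)$ and $c\le b_p\le C$.*

**Proof.** Let $w$ be any equilibrium. Put $\xi=Uw$, $r_p=\|w_p\|$, $\pi_p=U_pU_p^*w_p$, and $b_{\bar p}=\|\pi_p\|/r_{\bar p}\le1/r_0$.

Take the reflection of $G_p$ that exchanges the directions of $\pi_p$ and $\xi_p$. Take the identity if these directions agree or if $\pi_p=0$. The two reflections induce a measure-preserving involution of $\Omega$. Composition with it is a self-adjoint isometry $R$ that preserves $\mathbf K$ and commutes with $\bar S$. Since $R\bar S$ is skew,

$$0\ge\langle Rw,\mathbf Sw\rangle=\sum_p\big(\|\pi_p\|r_{\bar p}-\langle Rw_{\bar p},U_p^*w_p\rangle\big).$$

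Each summand is nonnegative by Cauchy–Schwarz, so both vanish. Hence $U^*w=BRw$, and $Rw$ also maximizes $\langle\cdot,\mathbf Sw\rangle$ on $\mathbf K$. This gives the first inclusion below, and applying $R$ gives the second:

$$\xi+\bar Sw-BRw\in\mathcal N(Rw),\qquad R\xi+\bar SRw-Bw\in\mathcal N(w).$$

Take player 1's part of the first and player 2's part of the second. With $w^*=(Rw_1,w_2)$ and $\xi^*=(\xi_1,R\xi_2)$, we obtain

$$\nu^*:=\xi^*+\bar Sw^*-Bw^*\in\mathcal N(w^*),\qquad\langle w_p^*,\xi_p^*\rangle=b_{\bar p}r_{\bar p}^2.\tag{C.1}$$

Any two solutions of the inclusion in (C.1), with possibly different fields $\xi$, satisfy

$$\langle\Delta w,\Delta\xi\rangle=\langle\Delta w,B\Delta w\rangle+\langle\Delta w,\Delta\nu\rangle.\tag{C.2}$$

This identity also holds pointwise, and every hand contributes a nonnegative amount to its last term.

Negating all the $g_{p,l}$ for one player $p$ produces a second solution, in which $\xi_p^*$ is replaced by $-\xi_p^*$. The left side of (C.2) is then $4b_{\bar p}r_{\bar p}^2$. At a hand $i$ of player $p$, the two strategies maximize linear functions with coefficients $\pm\xi^*[i]+O(1)$. Thus

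$$\Delta w[i]\cdot\Delta\nu[i]\ge2\max_{x,x'\in P_p}(x-x')\cdot\xi^*[i]-C.$$

The right side exceeds 1 with probability at least $c$. Therefore $b_{\bar p}\ge c$.

Now $U_2Rw_1=\pi_2/b_1=R\xi_2$, so $\xi^*=Uw^*$. Since $B$ is positive definite, (C.1) determines $w^*$ as a function of $\xi^*$. By (P), the projection of $w^*_p$ onto $G_p$ is $b_{\bar p}\xi_p^*$. Hence $U^*w^*=Bw^*$ and $\mathbf Sw^*=\nu^*$. □

Let $J(\xi)$ now denote the solution $w$ of $\nu:=\xi+\bar Sw-Bw\in\mathcal N(w)$, and put $u=w+\nu$. Then $w[i]=\Pi(u[i])$ and $u[i]=\xi[i]+O(1)$. By (C.2), $u$ is a $C$-Lipschitz function of $\xi$.

Call $\xi\in G_1\times G_2$ **admissible** if $\|\xi_p\|=r_{\bar p}$ for both $p$. Every admissible $\xi$ has the law of $\xi^*$. In particular, $\|J_p(\xi)\|=r_p$, and the projection of $J_p(\xi)$ onto $G_p$ is $b_{\bar p}\xi_p$.

**Lemma 5.** *Let $\xi$ be admissible. For every hand $i$, hyperplane $\Sigma\subset\mathbb R^k$ and $s>0$, we have $\Pr(\operatorname{dist}(u[i],\Sigma)\le s)\le Cs$.*

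**Proof.** Vary only $\xi[i]$. Then (C.2) gives $|\Delta w|^2\le C|\Delta u[i]|\,|\Delta\xi[i]|$. The definition of $u$ gives $|\Delta\xi[i]|\le|\Delta u[i]|+C|\Delta w|$. Together these imply $|\Delta\xi[i]|\le C|\Delta u[i]|$.

So the map $\xi[i]\mapsto u[i]$ has a Lipschitz inverse and moves points by $O(1)$. Conditionally on the other coordinates, $u[i]$ therefore has density at most $Ce^{-c|u|^2}$. □

**Lemma 6.** *For admissible $\xi,\xi'$ with $d=\|\xi-\xi'\|$, we have $\langle\Delta w,\Delta\nu\rangle\le Cd^3$.*

**Proof.** Join each $\xi_p$ to $\xi_p'$ by a shortest great-circle arc in $G_p$, at constant speed. This gives admissible fields $\xi(s)$ for $0\le s\le1$. The velocity $\dot\xi(s)$ is independent of $\xi(s)$ and has norm at most $Cd$. Thus, given $\xi(s)$, the velocity $\dot u[i]$ is centered Gaussian with covariance at most $Cd^2I$.

There is a fixed finite union $\Sigma$ of hyperplanes such that, on each component of its complement, $\Pi$ is affine and its linear part is an orthogonal projector. Let $\ell$ be the length of the path of $u[i]$. If the path avoids $\Sigma$, then $\Delta w[i]\cdot\Delta\nu[i]=0$. Otherwise this product is at most $\ell^2$, and the whole path lies within distance $\ell$ of $\Sigma$.

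By Lemma 5, paths that meet $\Sigma$ and have $\ell\le d$ contribute at most $Cd^3$. Let $E_a$ be the event that the path meets $\Sigma$ and $a<\ell\le2a$. Jensen's inequality and Lemma 5 give

$$a^4\Pr(E_a)\le\int_0^1\mathbb E\big[|\dot u[i]|^4\,\mathbf 1\{\operatorname{dist}(u[i],\Sigma)\le2a\}\big]\,ds\le Cd^4a.$$

So $E_a$ contributes at most $Cd^4/a$. Sum over $a=d,2d,4d,\dots$ and average over the hands. □

**Lemma 7.** *In a $T$-causal model, every $\mathcal F_T$-measurable $w$ satisfies $\|w-w^*\|\ge c/T$.*

**Proof.** Put $D_{t,p}=\|w_p^*-\mathbb E[w_p^*\mid\mathcal F_t]\|^2$, with $D_{-1,p}=r_p^2$, and let $V_t=\sum_pb_pD_{t,p}$. Fix $0\le t\le T$. By causality and Bessel's inequality, the part of $\xi_p^*$ orthogonal to $g_{p,1},\dots,g_{p,t}$ has squared norm

$$r_{\bar p}^2-\sum_{l\le t}\langle w_{\bar p}^*,U_p^*g_{p,l}\rangle^2\ge D_{t-1,\bar p}.$$

So for each $s\in[0,1]$ we can split $\xi_p^*=\eta_p+\zeta_p$ orthogonally in $G_p$, with $\zeta$ independent of $(\eta,\mathcal F_t)$ and $\|\zeta_p\|^2=sD_{t-1,\bar p}$. Replace $\zeta$ by an independent copy to obtain an admissible $\xi'$.

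For the pair $\xi^*,\xi'$ we have $\frac12\langle\Delta w,\Delta\xi\rangle=sV_{t-1}$. The quantity $\frac12\langle\Delta w,B\Delta w\rangle$ is the weighted mean variance of $w^*$ given $(\eta,\mathcal F_t)$, so it is at most $V_t$. By (C.2) and Lemma 6,

$$V_t\ge e-Ce^{3/2}\qquad\text{for every }e\in[0,V_{t-1}].$$

Choose a constant $c_1>0$ with $c_1\le V_{-1}$ and $C\sqrt{c_1}\le1/2$. Taking $e=c_1/(t+1)^2$ proves by induction that $V_t\ge c_1/(t+2)^2$. Finally, $\|w-w^*\|^2\ge\sum_pD_{T,p}\ge cV_T$. □

**Lemma 8.** *In every model, $\mathbf\Gamma(w)\ge c\|w-w^*\|^3$ for all $w\in\mathbf K$.*

**Proof.** Write $w^*=(x^*,y^*)$ and $\mathbf A=\bar A+U_1-U_2^*$. Let $\Phi(y)=\sup_x\langle x,\mathbf Ay\rangle$, with the supremum over feasible $x$. The gap is the sum of $\Phi(w_2)-\Phi(y^*)$ and the corresponding term for player 1, and both are nonnegative. It therefore suffices to prove

$$\epsilon:=\Phi(y)-\Phi(y^*)\ge cd^3,\qquad d=\|y-y^*\|.$$

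By convexity we may assume that $d$ is below a small constant.

*Step 1: two comparisons.* Since $U_2^*y^*=b_1x^*$, we have $\|U_2^*y\|\ge c$. Define

$$a=\frac{\|y\|}{r_2},\qquad\tilde x=\frac{r_1U_2^*y}{\|U_2^*y\|},\qquad\xi'=(U_1y/a,\;U_2\tilde x).$$

The field $\xi'$ is admissible, and $\|\xi'-\xi^*\|\le Cd$. Let $(x',y')=J(\xi')$, with associated vectors $\nu'$ and $u'$. Then

$$\langle x',U_1y\rangle=b_2r_2\|y\|,\qquad\langle x',U_2^*y\rangle=\langle\xi_2',y\rangle-\frac{\|U_2^*y\|}{2r_1}\|x'-\tilde x\|^2.$$

Also $\nu_2'=\xi_2'-\bar A^\top x'-b_2y'$. Equality in law gives $\Phi(y^*)=-\langle\nu_2^*,y^*\rangle=-\langle\nu_2',y'\rangle$. Testing $\Phi(y)$ with $x'$ and with $x^*$ now yields

$$\epsilon\ge\langle\nu_2',y'-y\rangle+b_2\big(\|y'\|\|y\|-\langle y',y\rangle\big)+c\|x'-\tilde x\|^2,\tag{C.3}$$

$$\epsilon\ge\langle\nu_2^*,y^*-y\rangle.\tag{C.4}$$

All terms on the right are nonnegative. Those containing normal vectors are nonnegative hand by hand.

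*Step 2: $y$ is close to $y'$.* The middle term of (C.3) gives $\|y-ay'\|\le C\sqrt\epsilon$. Fix a vertex $v$ of $P_2$ and let $\mathcal C=\Pi^{-1}(v)$, which is a translated full-dimensional polyhedral cone. If the ball of radius $s$ about a point $u$ lies in $\mathcal C$, then

$$(u-v)\cdot(v-z)\ge s|v-z|\qquad\text{for all }z\in P_2.\tag{C.5}$$

For each hand $j$ of player 2, the unit ball about $u'[j]$ lies in $\mathcal C$ with probability at least $c$. On this event $y'[j]=v$, and

$$|a-1|\,|v|\le|y[j]-ay'[j]|+\nu'[j]\cdot(y'[j]-y[j]).$$

Since $v\ne0$, averaging gives $|a-1|\le C\sqrt\epsilon$. Hence $\|y-y'\|\le C\sqrt\epsilon$.

*Step 3: player 2's field has moved.* Projecting onto $G_1$ gives $\|x'-x^*\|\ge b_2\|\xi_1'-\xi_1^*\|=b_2\|y/a-y^*\|$. With (C.3), this implies

$$\|\xi_2'-\xi_2^*\|=\|\tilde x-x^*\|\ge cd-C\sqrt\epsilon.$$

If $\epsilon\ge c'd^2$ for a small constant $c'$, we are done. So assume that $\|\xi_2'-\xi_2^*\|\ge cd$.

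*Step 4: many hands cross a boundary.* Fix a hand $j$ of player 2. Consider two admissible fields whose components make angles $\vartheta_1,\vartheta_2$. Let $\chi(\vartheta_1,\vartheta_2)$ be the probability that exactly one of them has $u[j]\in\mathcal C$. We use three properties.

- By the Hermite expansion, $\chi$ is nondecreasing in each angle on $[0,\pi/2]^2$.
- A union bound along an arc gives $\chi(0,\pi)\le N\chi(0,\pi/N)$.
- We have $\chi(0,\pi)\ge c$. Indeed, $u[j]=\xi[j]+O(1)$, and a direction interior to the normal cone at $v$ has its negative outside that cone.

Apply these to $\xi^*,\xi'$ with $N=\lceil\pi/\vartheta_2\rceil$ to get $\chi\ge cd$. The pair is exchangeable, so $\Pr(u^*[j]\in\mathcal C,\ u'[j]\notin\mathcal C)\ge cd$. Let $s=c_2d$ with $c_2$ small. By Lemma 5, the probability remains at least $cd$, with a smaller $c$, if we also require both points to be at distance at least $s$ from $\partial\mathcal C$.

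On this event $y^*[j]=v$ and $|y'[j]-v|\ge s$. To see the second claim, note that normal cones at points of $P_2$ near $v$ are contained in the normal cone at $v$. If $|y'[j]-v|<s$, then $v+\nu'[j]$ would be a point of $\mathcal C$ within distance less than $s$ of $u'[j]$.

Thus $y[j]$ is at distance at least $s/2$ from $v$ or from $y'[j]$. By (C.5),

$$\nu^*[j]\cdot(y^*[j]-y[j])+|y[j]-y'[j]|^2\ge s^2/4$$

on this event. The left side is nonnegative everywhere. Averaging and using (C.4) and Step 2 gives $C\epsilon\ge cd^3$. □

**Proof of Theorem 2.** Fix the solver's random seed, rescale its queries to norm at most 2, and append a traversal at its output. Suppose that $\Gamma<c_0T^{-3}$ with probability at least $1/m$.

Lemma 1 gives a $(T+1)$-causal model and an $\mathcal F_T$-measurable output $w$ with $\mathbf\Gamma(w)\le c_0T^{-3}+C\delta$. Lemmas 7 and 8 give $\mathbf\Gamma(w)\ge cT^{-3}$. These bounds contradict each other if $c_0=c/2$ and $m\ge CT^{11}$ with $C$ large. Averaging over the seed completes the proof. □

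## Appendix D. Proof of Theorem 3

**Lemma 9.** *In every model of a many-hand game, $\mathbf Sw+h\in\mathcal N(w)$ implies $\|w-w^*\|\le C\sqrt{\|h\|}$.*

**Proof.** Let $\omega(s)$ be the supremum of $\|w-w^*\|$ over all such pairs with $\|h\|\le s$. Given one pair, let $w'$ be a solution for the bonus $-2h$, and put $w''=(2w+w')/3$. The bonuses cancel, so $\mathbf Sw''$ is the same convex combination of the two normal vectors. By skewness,

$$\mathbf\Gamma(w'')\le\tfrac23\langle w-w',h\rangle\le\tfrac43s\,\omega(2s).$$

Since $w-w^*=\frac32(w''-w^*)-\frac12(w'-w^*)$, Lemma 8 gives

$$\omega(s)\le\tfrac12\omega(2s)+C\big(s\,\omega(2s)\big)^{1/3}.$$

For a large constant $C'$, the bound $\omega(2s)\le C'\sqrt{2s}$ therefore implies $\omega(s)\le C'\sqrt s$. The bound holds for $s\ge1$ because $\mathbf K$ is bounded, so it holds for all $s$. □

The next lemma applies both to an ordinary game and to a model. We use the notation of the former.

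**Lemma 10.** *Suppose that $\|A\|_{\rm op}\le\Lambda$ and that each traversal has error at most $\delta$. Let $w_h$ satisfy $Sw_h+h\in\mathcal N(w_h)$. Then the output of $\mathrm{Solve}(w^0,h,N)$ satisfies*

$$\|e\|\le6\Lambda\|w^0-w_h\|/N+CN\delta,\qquad\|Sq+h-e-\nu\|\le\delta,\qquad\nu\in\mathcal N(q).$$

**Proof.** The last two statements hold by construction. For the first, let

$$M=\begin{pmatrix}2\Lambda I&A\\A^\top&2\Lambda I\end{pmatrix},\qquad\Lambda I\preceq M\preceq3\Lambda I.$$

An exact step satisfies $Sw^++h-\nu=M(w^+-w)$. Monotonicity of the normal cone gives $\langle\Delta w^+,M(\Delta w-\Delta w^+)\rangle\ge0$. So the step is nonexpansive in the $M$-norm, and it fixes $w_h$.

For the anchored iteration of any nonexpansive map in a Hilbert space, Lieder [32] proves that $\|w^t-q^t\|_M\le2\|w^0-w_h\|_M/(t+1)$. This gives the claim for $\delta=0$. An inexact step differs from the exact one by at most $C\delta/\Lambda$, and by nonexpansiveness these errors accumulate at most linearly. □

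**Proof of Theorem 3.** The case $T<12$ is covered by the constants. Otherwise $2^L>T/24$. Put $N_j=2^{L-j}$. The choice $h_{j+1}=16e_j$ gives

$$\sum_j16^{-j}(e_j-h_j)=16^{-L}e_L.$$

We have $Sq_j=\nu_j+e_j-h_j$ up to an error of norm $\delta$. For every feasible $w'$, it follows that $\langle w',\nu_j\rangle\le\langle q_j,\nu_j\rangle\le\langle q_j,h_j-e_j\rangle+C\delta$. Sum these bounds with weights $16^{-j}$ and write $q_j=(q_j-\hat w)+\hat w$. The gap of $\bar w$ is then at most

$$\sum_j16^{-j}\|q_j-\hat w\|\,\|h_j-e_j\|+C\,16^{-L}\|e_L\|+C\delta.\tag{D.1}$$

*Part (a).* Here $\delta=0$. Lemma 10 gives $\|e_j\|,\|h_j\|\le C\Lambda/N_j$ with an absolute constant. So (D.1) is at most $C\Lambda2^{-L}$.

*Part (b).* Append a traversal at the output, and suppose that $\Gamma(\bar w)>C_2T^{-3}$ with probability at least $1/m$. Lemma 1 turns this event into a run of Algorithm 1 in a model, with traversal errors $\delta\le T^{-3}$. After our rescaling, $\|\mathbf A\|_{\rm op}\le\|\bar A\|_{\rm op}+2\le\Lambda$. Also $N\delta\le N^{-2}$ in every call.

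Let $d_l=\|\hat w-w^*\|$ after the call of length $2^l$ in step 2. Lemmas 9 and 10 give

$$2^ld_l\le C\big(1+2^{l-1}d_{l-1}\big)^{1/2}.$$

Hence $d_L\le C2^{-L}$. For step 3, the same lemmas give

$$\|e_j\|\le C\big(d_L+\sqrt{\|h_j\|}\big)/N_j+C/N_j^2.$$

So $a_j=N_j^2\|e_j\|$ satisfies $a_0\le C$ and $a_j\le C(1+\sqrt{a_{j-1}})$, and it is bounded by a constant. Therefore $\|h_j-e_j\|\le C/N_j^2$, and Lemma 9 gives $\|q_j-\hat w\|\le C/N_j$. By (D.1),

$$\mathbf\Gamma(\bar w)\le C\sum_j16^{-j}8^{\,j-L}+C\,16^{-L}+C\delta\le CT^{-3}.$$

But the transcript lies in the chosen event almost surely, so $\mathbf\Gamma(\bar w)\ge C_2T^{-3}-C\delta$. This is a contradiction for large $C_2$. □
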